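# Successive Linear Programming Can Need $2^{n^{1/5}}$ Steps on a Linear Program Whose Diameter Barely Exceeds the Trust Region Radius

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the trust region subproblems of Ferris and Zavriev when the objective function is linear. If the feasible set has diameter $D$, one subproblem of radius $D$ solves the problem, and in the Euclidean norm two subproblems of radius $D/\sqrt2$ suffice. For the $\ell_\infty$ and $\ell_1$ norms, every $\rho<1$ and every large $n$, we construct a linear program with at most $n$ variables and $n$ constraints, together with a starting point, on which any choice of radii not exceeding $\rho D$ needs at least $2^{n^{1/5}}$ steps. The same holds in every $\ell_p$ norm with $p\ne2$ for some $\rho>0$ depending only on $p$. The data are rational and necessarily have very long encodings.

## 1 Introduction

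Ferris and Zavriev [7] minimize a smooth function $f$ over a closed convex set $X$ by solving the subproblems

$$\mathcal{LP}(x,r):\quad \begin{array}{ll}\min_h & \langle\nabla f(x),h\rangle\\ \text{subject to} & x+h\in X,\\ & \|h\|_*\le r,\end{array}$$

where $\|\cdot\|_*$ is any norm. They prove linear convergence under the assumptions of Luo and Tseng [14] by comparing $\mathcal{LP}(x,r)$ with its Euclidean counterpart. In that analysis the norm affects only the constants. They also observe that some linear programs in their test set took more than one subproblem to solve, and they attribute this to the initial radius. In this paper we ask how many subproblems a linear program can take.

We therefore consider

$$\mathcal P:\quad \min_{x\in X}f(x),$$

where $f$ is linear and $X$ is a polytope. Let $X_{\rm opt}$ be the solution set, $f_{\rm opt}$ the optimal value, and $D$ the diameter of $X$ in the norm $\|\cdot\|_*$. A *run* with radii $r_1,r_2,\ldots>0$ is a sequence $x^1,x^2,\ldots$ in $X$ such that $x^{k+1}-x^k$ solves $\mathcal{LP}(x^k,r_k)$ for each $k$. The radii, and the choice among multiple solutions, may depend on anything.

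The linear model is now exact, so one may hope to improve linear convergence to a termination bound that is polynomial in the dimension and in $D/r$. In the Euclidean norm such a bound is known. Gruntkowska, Li, Rane and Richtárik [8] show that $\lceil D^2/r^2\rceil$ steps of radius $r$ suffice.

We prove that no such bound exists in any other $\ell_p$ norm (Theorems 4.4 and 5.1). For $\ell_\infty$ and $\ell_1$, where the subproblems are linear programs, it fails even when $r/D$ is any fixed number below one. For instance, on our $\ell_\infty$ examples with at most $n$ variables:

- a box of radius $D$ needs one step;
- boxes of radius at most $0.99D$ need at least $2^{n^{1/5}}$ steps;
- the Euclidean ball inscribed in the box of radius $0.99D$ needs at most $\lceil1.03n\rceil$ steps.

For a constant radius $\rho D$, a packing argument gives an upper bound of $2^{O(n)}$ steps. The worst case is thus exponential in a power of $n$.

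The closest earlier results concern the loss of monotonicity of the distance to the solution set. Gruntkowska and Richtárik [9] extend the linear rate of [8] to all norms and give a planar $\ell_\infty$ example in which this distance increases. Richtárik and Qian [16] give one-step examples for $\mathcal{LP}(x,r)$ in $\ell_\infty$ and $\ell_{3/2}$, and they point out that these exclude only one method of proof. Richtárik and Li [15, Theorem 4.11] show that the Euclidean bound is asymptotically tight. The exponential lower bounds for the simplex method [13], including those of Black [5] for steepest edge rules in general norms, concern walks along edges. Our iterates optimize exactly over a region whose radius is almost the diameter.

Like the lower bound of Allamigeon, Benchimol, Gaubert and Joswig for interior point methods [1], ours is in terms of the numbers of variables and constraints. The coefficients cannot have polynomial encoding length, as we explain after Lemma 2.1.

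The construction has three parts. The first is a small linear system whose sublevel sets count through $2^d$ binary words in order. It uses the splitting of lift-and-project [3], but it recombines the two pieces at very different scales so that the size does not double. Separation of scales is central to [1], and doubling at additive cost is familiar from reflection formulations [4, 11]. The second part keeps each word far from all later words. It uses the low-degree extension code [2] and the local polytope of linear programming decoding [6]. The third part is a path through these words that the iterates are forced to follow.

Section 2 contains the upper bounds, the counter and the code. The linear programs are defined in Section 3. Section 4 proves the lower bound under an assumption on the path and verifies that assumption for $1<p<\infty$, $p\neq2$. Section 5 treats the polyhedral norms.

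## 2 Technical Preliminaries

We begin with the upper bounds. The first two are known [8, 9], and we include the short proofs.

**Lemma 2.1** *Let $X\subset\mathbb R^n$, and consider a run with constant radius $r\le D$.*

*i. $f(x^{k+1})-f_{\rm opt}\le(1-r/D)(f(x^k)-f_{\rm opt})$.*

*ii. If the norm is Euclidean and $k\ge D^2/r^2$, then $x^{k+1}\in X_{\rm opt}$.*

*iii. In any norm, at most $(1+2D/r)^n$ iterates are not optimal.*

**Proof** Fix $x^*\in X_{\rm opt}$. For (i), compare $x^{k+1}$ with $x^k+(r/D)(x^*-x^k)$.

Suppose that $x^{k+1}$ is not optimal. Then every $y\in X$ with $f(y)\le f(x^{k+1})$ satisfies $\|y-x^k\|_*\ge r$. Otherwise a point of $[y,x^*]$ would improve on $x^{k+1}$ within the trust region.

In the Euclidean case $x^{k+1}$ is therefore the projection of $x^k$ onto a convex set containing $x^*$. Hence $\|x^{k+1}-x^*\|_2^2\le\|x^k-x^*\|_2^2-r^2$, which gives (ii). In any norm, the nonoptimal iterates are at mutual distance at least $r$, and comparing volumes gives (iii). $\square$

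Part (i) and Hoffman's error bound [10] show that, for fixed $r/D$, the number of steps is polynomial in the encoding length of $\mathcal P$. Long encodings are therefore unavoidable in what follows.

We next construct the counter. Let $C$ be a polyhedral cone in a nonnegative orthant. Let $\lambda,b_1,\ldots,b_d$ be linear functionals with $\lambda>0$ on $C\setminus\{0\}$ and $0\le b_i\le\lambda$ on $C$. Put $B:=\{w\in C\mid\lambda(w)=1\}$. We think of $b_i(w)$ as the $i$th digit of $w\in B$. The sets

$$C_i^\sigma:=\{w\in C\mid b_i(w)=\sigma\lambda(w)\},\qquad \sigma=0,1,$$

are faces of $C$.

Write the binary expansion of an integer as $m=\sum_j m_j2^{j-1}$. For $0\le i\le d$ and $0\le m<2^i$, define

$$N_i(m):=\bigcap_{j\le i}C_j^{m_j},\qquad Z_i(m):=\sum_{j\le i,\ m_j=0}\Big(C_j^1\cap\bigcap_{j<j'\le i}C_{j'}^{m_{j'}}\Big),$$

with $N_0(0)=C$ and an empty sum equal to $\{0\}$. Thus $N_i(m)$ represents the number $m$, and $Z_i(m)$ represents the larger numbers. A sum of points of $C$ lies in a face only if every summand does. With $\bar m=m\bmod 2^{i-1}$, it follows that

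$$N_i(m)=N_{i-1}(\bar m)\cap C_i^{m_i},\qquad Z_i(m)=\begin{cases}(Z_{i-1}(\bar m)\cap C_i^0)+C_i^1&\text{if }m_i=0,\\ Z_{i-1}(\bar m)\cap C_i^1&\text{if }m_i=1.\end{cases}\tag{1}$$

Fix $\eta\in(0,1)$. Starting from $\beta_0^0=1$, define levels $\beta^i_m$ for $0\le m<2^i$ as follows. Let $\tau_{i-1}$ be the last level at stage $i-1$, put $\kappa_i:=\eta\tau_{i-1}$, and set

$$\beta^i_m:=\beta^{i-1}_m,\qquad \beta^i_{2^{i-1}+m}:=\kappa_i^2\beta^{i-1}_m\qquad(0\le m<2^{i-1}).$$

By induction, $\beta^i_0=1$ and $\beta^i_{m+1}\le\eta\beta^i_m$.

Define functions on $C$ by $\varphi_0:=\lambda$ and

$$\varphi_i(w):=\min\ \max\big\{\varphi_{i-1}(w')-\kappa_i\lambda(w),\ \ \kappa_i\varphi_{i-1}(w'),\ \ \tau_{i-1}\lambda(w^0)\big\}.\tag{2}$$

The minimum is over all decompositions $w=w^0+w^1$ with $w^\sigma\in C_i^\sigma$, and $w':=w^0+\kappa_iw^1$. It is $+\infty$ if no decomposition exists. Each $\varphi_i$ is nonnegative, polyhedral, convex and positively homogeneous, and $\varphi_i\le\lambda$ wherever $\varphi_i$ is finite.

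As the level falls, the first term in (2) runs through the lower digits on $w^0$. The third term then forces $w^0$ to vanish, and the second runs through the lower digits again on $w^1$. Both passes use the same copy of $\varphi_{i-1}$.

In what follows, the constant in $O(\eta)$ may depend on $C$, on $d$ and on the linear maps involved. It never depends on $\eta$ or on the points considered.

**Lemma 2.2** *For $0\le i\le d$ and $0\le m<2^i$ the following assertions hold.*

*i. If $w\in N_i(m)$, then $\varphi_i(w)\le\beta^i_m\lambda(w)$.*

*ii. If $w\in C$, $\lambda(w)\le1$ and $\varphi_i(w)\le\beta_m^i$, then there are $y\in N_i(m)$ and $z\in Z_i(m)$ with*

$$w=y+z+O(\eta),\qquad \lambda(y)\le\varphi_i(w)/\beta^i_m+O(\eta).$$

**Proof** Both assertions are trivial for $i=0$, and we proceed by induction. Write $\kappa=\kappa_i$, $\tau=\tau_{i-1}$ and $\bar\beta=\beta^{i-1}_{\bar m}$. Then $\tau\le\bar\beta\le1$.

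i. If $m_i=0$, take $w^0=w$ in (2). All three terms are then at most $\bar\beta\lambda(w)$. If $m_i=1$, take $w^1=w$. The first and third terms are then nonpositive, and the second is at most $\kappa^2\bar\beta\lambda(w)$.

ii. We make two preliminary remarks. By homogeneity, the induction hypothesis remains valid when both bounds in its premise are doubled. Also, suppose that a linear functional $\psi$ is nonnegative on a polyhedral cone $K$. Then each $y\in K$ is within a constant times $\psi(y)$ of $K\cap\{\psi=0\}$. To see this, expand $y$ in fixed generators of $K$ and delete those on which $\psi$ is positive.

Let $w=w^0+w^1$ attain the minimum in (2).

Suppose first that $m_i=0$, so that $\beta_m^i=\bar\beta$. We have $\lambda(w')\le1$ and

$$\varphi_{i-1}(w')\le\varphi_i(w)+\kappa\le\varphi_i(w)+\eta\bar\beta\le2\bar\beta .$$

Since $w'=w^0+O(\eta)$, the induction hypothesis gives $y'\in N_{i-1}(\bar m)$ and $z'\in Z_{i-1}(\bar m)$ with

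$$w^0=y'+z'+O(\eta),\qquad\lambda(y')\le\varphi_i(w)/\bar\beta+O(\eta).$$

Now $b_i(w^0)=0$ and $b_i\ge0$ on $C$, so $b_i(y')$ and $b_i(z')$ are $O(\eta)$. By the second remark, we can move $y'$ and $z'$ by $O(\eta)$ into $C_i^0$, keeping each in its own cone. Adding $w^1$ to the second of these points and using (1) gives the result.

Suppose next that $m_i=1$, so that $\beta^i_m=\kappa^2\bar\beta$. The third term in (2) gives $\lambda(w^0)\le\kappa^2/\tau=\eta\kappa$. Hence $w'':=w'/\kappa=w^1+w^0/\kappa$ satisfies

$$\lambda(w'')\le2,\qquad w''=w^1+O(\eta)=w+O(\eta).$$

The second term in (2) gives $\varphi_{i-1}(w'')/\bar\beta\le\varphi_i(w)/\beta^i_m\le1$. Apply the induction hypothesis to $w''$. The functional $\lambda-b_i$ is nonnegative on $C$ and vanishes at $w^1$. The two resulting points can therefore be moved by $O(\eta)$ into $C_i^1$, and (1) completes the proof. $\square$

From now on we write $\varphi=\varphi_d$ and $\beta_m=\beta^d_m$. For $0\le s\le1$ we put $\beta(m+s):=(1-s)\beta_m+s\beta_{m+1}$. The set $B\cap Z_d(m)$ is the convex hull of the following faces of $B$:

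$$F_i(m):=B\cap C_i^1\cap\bigcap_{j>i}C_j^{m_j}\qquad(1\le i\le d,\ m_i=0).$$

**Corollary 2.3** *Suppose that $B\cap N_d(m)=\{v_m\}$ and $B\cap N_d(m+1)=\{v_{m+1}\}$, and let $0\le s\le1$. Then $\varphi((1-s)v_m+sv_{m+1})\le\beta(m+s)$. Moreover, every $w\in B$ with $\varphi(w)\le\beta(m+s)$ has the form*

$$w=\alpha v_m+(1-\alpha)z+O(\eta),\qquad0\le\alpha\le1-s,\quad z\in B\cap Z_d(m).$$

**Proof** The first assertion follows from Lemma 2.2(i) and convexity.

For the second, Lemma 2.2(ii) gives $w=\alpha_0v_m+z_0+O(\eta)$ with $z_0\in Z_d(m)$ and $0\le\alpha_0\le1-s+O(\eta)$. Put $\alpha=\min(\alpha_0,1-s)$. Then $\lambda(z_0)=1-\alpha+O(\eta)$. Take $z=z_0/\lambda(z_0)$, or $z=v_{m+1}$ if $z_0=0$. $\square$

The function $\varphi$ has a small linear description. Let $\Pi$ be the polytope of all $(w_i,w_i^0,w_i^1,s_i)$ that satisfy $\lambda(w_d)=1$, $s_0\ge\lambda(w_0)$, $0\le s_i\le1$ for all $i$, and, for $1\le i\le d$,

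$$\begin{gathered}w_i^\sigma\in C_i^\sigma,\qquad w_i=w_i^0+w_i^1,\qquad w_{i-1}=w_i^0+\kappa_iw_i^1,\\ s_i\ge s_{i-1}-\kappa_i\lambda(w_i),\qquad s_i\ge\kappa_is_{i-1},\qquad s_i\ge\tau_{i-1}\lambda(w_i^0).\end{gathered}\tag{3}$$

The maximum in (2) is nondecreasing in $\varphi_{i-1}(w')$. Hence the projection of $\Pi$ onto $(w_d,s_d)$ is

$$\{(w,s)\mid w\in B,\ \varphi(w)\le s\le1\}.$$

The system (3) uses $O(d)$ copies of the description of $C$.

Our last preliminary is the code. Let $\zeta\in(0,1)$, let $\ell\ge2$ be an integer, and let $q$ be the least prime with $q\ge4\ell^2/\zeta$. Put $\Omega:=\mathbb F_q^{4\ell}$, and fix $H\subset\mathbb F_q$ with $|H|=\ell$.

A *codeword* is a function $P:\Omega\to\mathbb F_q$ given by a polynomial of degree less than $\ell$ in each variable. By interpolation, each function on $H^{4\ell}$ extends to exactly one codeword, and the extension is linear.

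Let $Q$ be the polytope whose points $y$ consist of

- a probability vector $y_u$ on $\mathbb F_q$ for each $u\in\Omega$;
- a probability vector $y_L$ on the polynomials of degree less than $\ell$ on $L$, for each axis-parallel line $L\subset\Omega$.

For each $u\in L$, we require the value at $u$ of a polynomial drawn from $y_L$ to have distribution $y_u$.

A codeword $P$ defines a point $[P]\in Q$ consisting of point masses. The *agreement* of $y$ with $P$ is

$${\rm agr}(y,P):=|\Omega|^{-1}\sum_{u\in\Omega}y_u(P(u)).$$

Adding a codeword $P'$ to every outcome permutes the coordinates of $y$. It gives a point $y\oplus P'\in Q$ with ${\rm agr}(y\oplus P',P)={\rm agr}(y,P-P')$.

**Lemma 2.4** *Let $y\in Q$ and let $P$ be a codeword.*

*i. If $y_u(P(u))=0$ for some $u$, then ${\rm agr}(y,P)\le\zeta$.*

*ii. If $y_u(P(u))=1$ for all $u\in H^{4\ell}$, then $y=[P]$.*

**Proof** Put $\epsilon_u=1-y_u(P(u))$ and $\epsilon_L=1-y_L(P|_L)$. Then $\epsilon_u\le\epsilon_L$ for $u\in L$. Distinct polynomials on $L$ agree at fewer than $\ell$ points, so the average of $\epsilon_u$ over $L$ is at least $(1-\ell/q)\epsilon_L$. It is therefore at least $(1-\ell/q)\max_{u\in L}\epsilon_u$.

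Applying this to one coordinate after another gives

$$1-{\rm agr}(y,P)\ge(1-\ell/q)^{4\ell}\max_u\epsilon_u\ge(1-\zeta)\max_u\epsilon_u,$$

which proves (i).

If $\epsilon_u=0$ at $\ell$ points of $L$, then $\epsilon_L=0$, and so $\epsilon_u=0$ throughout $L$. Starting from $H^{4\ell}$ and freeing one coordinate at a time proves (ii). $\square$

## 3 The Linear Programs

Fix $1\le p\le\infty$ and positive integers $U,V,\Lambda$, and put $S:=U+V$. The *profile* $a:\mathbb R\to[0,1]$ rises linearly from $0$ to $1$ on $[0,U]$, falls linearly to $0$ on $[U,S]$, and vanishes elsewhere. Let $\bar a$ be the $\ell_p$ norm of the sequence $(a(i))_{i\in\mathbb Z}$. Let $W\ge4(S+\Lambda)$ be a power of two.

Put $M:=\ell^{4\ell}$ and identify $H^{4\ell}$ with $\{1,\ldots,M\}$. For $0\le\mu<2^M$, let $P_\mu$ be the codeword with $P_\mu(i)=\mu_i$ for $1\le i\le M$.

We say that $\mu\ge1$ has *type* $\pi$ if its lowest nonzero digit is $\mu_\pi$. The codeword $\Gamma_\pi:=P_{\mu-1}-P_\mu$ depends only on the type of $\mu$. Its first $M$ values are $(1,\ldots,1,-1,0,\ldots,0)$, with $-1$ in position $\pi$. Define

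$$Q_\pi:=\{y\in Q\mid y_i(0)+y_i(1)=1\ (i\le M),\quad y_i(0)=1\ (i<\pi),\quad y_\pi(1)=1\}.$$

We apply the counter with $d:=M+\log_2W$. The cone $C$ is a product of *blocks* indexed by $(\pi,\omega)$, where $1\le\pi\le M$ and $0\le\omega<W$. Block $(\pi,\omega)$ is the cone generated by $Q_\pi$. The functional $\lambda$ is the sum of the weights of the blocks.

For a point $y\in Q_\pi$ in block $(\pi,\omega)$, the lowest $\log_2W$ digits are those of $\omega$, and the remaining digits are $y_1(1),\ldots,y_M(1)$. These functionals are extended linearly to $C$.

Each vertex of $B$ lies in a single block. Let $m=\mu W+\omega$ with $1\le\mu<2^M$ and $0\le\omega<W$. By Lemma 2.4(ii), $B\cap N_d(m)$ consists of a single point $v_m$. It is $[P_\mu]$ in block $(\pi,\omega)$, where $\pi$ is the type of $\mu$.

We now define a linear map $E$ on $C$. Its values have coordinates $(e,u,\sigma)$, with $0\le e<W$, $u\in\Omega$ and $\sigma\in\mathbb F_q$. For $y\in Q_\pi$ in block $(\pi,\omega)$, set

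$$(Ey)_{e,u,\sigma}:=\begin{cases}a(\omega-e)\,y_u(\sigma)&\text{if }e\le\omega,\\ a(\omega-e+W)\,(y\oplus\Gamma_\pi)_u(\sigma)&\text{if }e>\omega.\end{cases}$$

For $0\le j<2^d$, let

$$T_j:=\{(j\bmod W,\ u,\ P_{\lfloor j/W\rfloor}(u))\mid u\in\Omega\}.$$

Let $\chi_j$ be the indicator vector of $T_j$, and let $A_j(x)$ be the average of the coordinates of $x$ in $T_j$. Any $W$ consecutive sets $T_j$ are disjoint.

The definitions give $Ev_m=\gamma(m)$, where

$$\gamma(t):=\sum_ja(t-j)\chi_j\qquad(W\le t\le2^d-1).$$

The path $\gamma$ is affine between consecutive integers. Along it, each codeword fades in, fades out, and is later replaced by the next one.

Our statements involve only ratios of distances, so we may use the normalized norm $\|x\|:=|\Omega|^{-1/p}\|x\|_p$. For indices $j$ taken from $W$ consecutive integers,

$$\Big\|\sum_j\xi_j\chi_j\Big\|=\|\xi\|_p,\qquad\big\|(A_j(x))_j\big\|_p\le\|x\|.\tag{4}$$

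The points of $E(B)$ are nonnegative and have norm at most $\bar a$. Hence $E(B)$ has diameter at most $2^{1/p}\bar a$. All points of $E(B)$ have the same sum of coordinates.

The linear program can now be stated.

**Problem $\mathcal P_\eta$**

**Feasible set** $X:=\{(Ew_d,\ \varepsilon\xi)\mid\xi=(w_i,w_i^0,w_i^1,s_i)_i\in\Pi\}$. The rational number $\varepsilon>0$ is so small that $\varepsilon\Pi$ lies in the unit cube and has diameter at most $\eta$ in the norm $\|\cdot\|$.

**Objective** $f:=s_d$.

We write $\bar x=Ew_d$ for the first group of coordinates of $x\in X$. For $x,x'\in X$ we have

$$\|\bar x-\bar x'\|\le\|x-x'\|\le\|\bar x-\bar x'\|+\eta,\qquad\text{so that}\qquad D\le2^{1/p}\bar a+\eta.\tag{5}$$

By Corollary 2.3, for each $t\in[W,2^d-1]$ there is $x(t)\in X$ with

$$\bar x(t)=\gamma(t),\qquad f(x(t))\le\beta(t).\tag{6}$$

The starting point is $x^1:=x(2W)$. All data can be taken rational when $\eta$ is rational.

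**Lemma 3.1** *For fixed $W$ and $\zeta$, the problem $\mathcal P_\eta$ has at most $M^{9/2+o(1)}$ variables and constraints as $\ell\to\infty$. This bound does not depend on $\eta$.*

**Proof** There are $4\ell q^{4\ell-1}$ axis-parallel lines. Each contributes $q^\ell$ variables and $q^2$ consistency equations. Since $q=O(\ell^2)$, the polytope $Q$ has a description of size $O(\ell q^{5\ell})=M^{5/2+o(1)}$. The cone $C$ has $MW$ blocks, and (3) uses $O(M)$ copies of $C$. $\square$

The faces $F_i(m)$ contain many points that are not mixtures of codewords. The next lemma shows that these points cannot imitate the current part of the path. Put

$$J_m:=\{j\in\mathbb Z\mid m-\Lambda-S<j\le m\}.$$

**Lemma 3.2** *Let $2W\le m\le2^d-2W$, and let $z$ be a vertex of one of the faces $F_i(m)$. There are an integer $m'$ and a number $\alpha\in[0,1]$, depending only on $m$ and $z$, such that one of the following holds.*

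*i. $0\le A_j(Ez)\le\zeta$ for all $j\in J_m$.*

*ii. $m'\ge m+1$ and $A_j(Ez)=\alpha\,a(m'-j)$ for all $j\in J_m$. Moreover, $\alpha=1$ only if $z=v_{m'}$.*

**Proof** The point $z$ is some $y\in Q_\pi$ in a block $(\pi,\omega)$. Let $m'=\mu W+\omega$ be the unique integer of this form with

$$m-\Lambda-S<m'\le m-\Lambda-S+W.$$

Then $1\le\mu<2^M$.

For $j\in J_m$ we have $-\Lambda-S<m'-j<W$. Since $W-\Lambda-S\ge S$, it follows that $a((m'-j)\bmod W)=a(m'-j)$. When this value is nonzero, $\lfloor j/W\rfloor$ equals $\mu$ if $j\bmod W\le\omega$, and equals $\mu-1$ otherwise. Therefore

$$A_j(Ez)=a(m'-j)\cdot\begin{cases}{\rm agr}(y,P_\mu)&\text{if }j\bmod W\le\omega,\\ {\rm agr}(y,P_{\mu-1}-\Gamma_\pi)&\text{otherwise.}\end{cases}$$

Suppose that $\mu$ does not have type $\pi$. Then neither $P_\mu$ nor $P_{\mu-1}-\Gamma_\pi$ has $(0,\ldots,0,1)$ as its first $\pi$ values. The point $y$ takes these values with probability one, so Lemma 2.4(i) gives (i).

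Suppose that $\mu$ has type $\pi$. Then both agreements equal $\alpha:={\rm agr}(y,P_\mu)$. If $m'\ge m+1$, then (ii) holds by Lemma 2.4(ii).

It remains to consider $m'\le m$. The digits $i,\ldots,d$ of $z$ are integers, and every number with these digits exceeds $m$. Hence $m'$ differs from $z$ in one of them. It is not one of the lowest $\log_2W$ digits, since those are given by $\omega$ for both. Thus $y_u(P_\mu(u))=0$ for some $u$. Lemma 2.4(i) gives $\alpha\le\zeta$, and (i) holds. $\square$

## 4 General Case: The Lower Bound

The norm enters the argument through a condition on the profile. For real $t<t'\le t+\Lambda$, put

$$m:=\lceil t'\rceil-1,\qquad\Delta_j:=a(t'-j)-a(t-j).$$

The sequence $\Delta$ is supported in $J_m$.

We call numbers $(g_j)_{j\in J_m}$ *norming* if $\sum_jg_j\Delta_j=\|\Delta\|_p$ and in addition

- for $p>1$, the sequence $(g_j)$ has norm at most $1$ in the dual of $\ell_p$;
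- for $p=1$, each $g_j$ lies in $[-2,0]$.

To such numbers we associate

$$g:=\sum_jg_jA_j,\qquad G(s):=\sum_jg_j\,a(s-j).$$

For $t,t'$ in the domain of $\gamma$, we then have

$$g(\gamma(t')-\gamma(t))=\|\gamma(t')-\gamma(t)\|,\qquad|g(x-x')|\le\|x-x'\|\quad(x,x'\in E(B)).\tag{7}$$

The equation follows from (4), and so does the inequality when $p>1$. When $p=1$, the coordinates of $x-x'$ sum to zero. We may therefore add $1/|\Omega|$ to every coefficient of $g$, after which all coefficients are at most $1/|\Omega|$ in absolute value.

**Assumption A.** There are $c,R>0$ such that the following hold for all $t<t'\le t+\Lambda$.

i. If $t'=t+\Lambda$, then $\|\Delta\|_p\ge R$.

ii. There are norming numbers for which

$$G(m+1)\ge G(m)+c,\qquad G(m')\ge G(m+1)+c\quad\text{for all integers }m'\ge m+2.\tag{8}$$

This assumption involves only $p,U,V$ and $\Lambda$. Since $G(m')=0$ for large $m'$, (8) implies that $G(m+1)\le-c$. Informally, the functional that measures a step also reports every later part of the path as farther away.

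When Assumption A holds, we fix $\zeta:=\min\{1/2,\,c/(4W)\}$.

**Lemma 4.1** *Let Assumption A hold. There is a constant $\Theta$, independent of $\eta$, with the following property. Let $2W\le t<t'\le\min\{t+\Lambda,\,2^d-2W\}$, and let $g$ be as in Assumption A(ii). Then every $x\in X$ with $f(x)\le\beta(t')$ satisfies*

$$\|\bar x-\gamma(t')\|\le\Theta\,g(\bar x-\gamma(t'))+O(\eta),$$

*uniformly in $t$ and $t'$.*

**Proof** We have $g(\gamma(m))=G(m)$ and $g(\gamma(m+1))=G(m+1)$. Thus $g(\gamma(m+1)-\gamma(m))\ge c$.

Let $z\ne v_{m+1}$ be a vertex of a face $F_i(m)$. We bound $g(Ez)-G(m+1)$ from below using Lemma 3.2.

- In case (i), $|g(Ez)|\le2W\zeta\le c/2$. The difference is at least $c/2$.
- In case (ii) with $m'\ge m+2$, we have $g(Ez)=\alpha G(m')\ge\min\{G(m'),0\}$. The difference is at least $c$.
- In case (ii) with $m'=m+1$, we have $\alpha<1$. The difference is $-(1-\alpha)G(m+1)\ge(1-\alpha)c>0$.

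There are finitely many pairs $(m,z)$. Hence there is $\Theta$, independent of $t,t'$ and $\eta$, such that

$$\|y\|\le\Theta\,g(y)\tag{9}$$

for $y=\gamma(m+1)-\gamma(m)$ and for all the vectors $y=Ez-\gamma(m+1)$. The inequality (9) extends to nonnegative combinations of these vectors.

Write $t'=m+s$. By Corollary 2.3, $\bar x$ is within $O(\eta)$ of a point $x'=\alpha_0\gamma(m)+(1-\alpha_0)Ez_0$, where $0\le\alpha_0\le1-s$ and $z_0\in B\cap Z_d(m)$. Now

$$x'-\gamma(t')=(1-s-\alpha_0)\big(\gamma(m+1)-\gamma(m)\big)+(1-\alpha_0)\big(Ez_0-\gamma(m+1)\big).$$

This is a nonnegative combination of the vectors above, so it satisfies (9). Replacing $x'$ by $\bar x$ costs $O(\eta)$ by (7). $\square$

We can now prove the main estimate.

**Theorem 4.2** *Let Assumption A hold for some $U,V,\Lambda$, and let $0<\rho<R/(2^{1/p}\bar a)$. For every sufficiently large $n$ there are a linear program and a feasible point $x^1$ with the following properties. The data are rational, the feasible set lies in the unit cube, and there are at most $n$ variables and $n$ constraints. Every run from $x^1$ in the $\ell_p$ norm with radii $r_k\le\rho D$ satisfies*

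$${\rm dist}(x^k,X_{\rm opt})>\rho D\qquad\text{for all }k\le2^{n^{1/5}},$$

*where distance and diameter are measured in the $\ell_p$ norm.*

**Proof** Take the largest $\ell$ with $M^{4.6}\le n$. For large $n$, Lemma 3.1 shows that $\mathcal P_\eta$ has at most $n$ variables and constraints. Consecutive values of $M$ differ by a factor $O(\ell^4)$, so $M\ge n^{1/5}$ for large $n$. We fix $\ell$ and choose $\eta$ last.

Fix $R_0$ with $\rho2^{1/p}\bar a<R_0<R$. By (5), $\rho D\le R_0$ for small $\eta$.

Consider any run with $r_k\le\rho D$. For $k\le2^M$ we construct times $t_k$ with $2W\le t_k\le2W+(k-1)\Lambda$, and we estimate

$$e_k:=\|\bar x^k-\gamma(t_k)\|.$$

Since $\Lambda\le W/4$, these times satisfy $t_k+\Lambda\le2^d-2W$. We start with $t_1=2W$ and $e_1=0$.

If $r_k\le e_k+\eta$, put $t_{k+1}=t_k$. Then $e_{k+1}\le2e_k+\eta$.

Otherwise $0<r_k-e_k-\eta<R$. By Assumption A(i) and continuity, there is $t_{k+1}\in(t_k,t_k+\Lambda]$ with

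$$\|\gamma(t_{k+1})-\gamma(t_k)\|=r_k-e_k-\eta.$$

By (5), the point $x(t_{k+1})$ lies in the trust region about $x^k$. Hence (6) gives $f(x^{k+1})\le\beta(t_{k+1})$. Let $g$ correspond to the pair $(t_k,t_{k+1})$. By (7),

$$\begin{aligned}g(\bar x^{k+1}-\gamma(t_{k+1}))&=g(\bar x^{k+1}-\bar x^k)+g(\bar x^k-\gamma(t_k))-g(\gamma(t_{k+1})-\gamma(t_k))\\&\le r_k+e_k-(r_k-e_k-\eta)\\&=2e_k+\eta.\end{aligned}$$

Lemma 4.1 now gives $e_{k+1}\le\Theta(2e_k+\eta)+O(\eta)$.

The constants in these recursions depend neither on $\eta$ nor on the run. We apply them at most $2^M$ times, and $M$ is fixed. Consequently $e_k=O(\eta)$ for all $k\le2^M$, uniformly over all runs.

Finally, let $x^*\in X_{\rm opt}$ and $k\le2^M$. Put $t'=t_k+\Lambda$, and let $g$ correspond to $(t_k,t')$. We have $f(x^*)\le\beta(t')$ by (6), so Lemma 4.1 gives $g(\bar x^*-\gamma(t'))\ge-O(\eta)$. Therefore

$$\|x^*-x^k\|\ge g(\bar x^*-\gamma(t'))+g(\gamma(t')-\gamma(t_k))+g(\gamma(t_k)-\bar x^k)\ge R-O(\eta).$$

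For a sufficiently small rational $\eta$, the right side exceeds $R_0\ge\rho D$. $\square$

Lemma 2.1(ii) shows that Assumption A cannot hold for $p=2$. For the other finite $p>1$, it holds when the profile rises and falls at sufficiently different speeds. The log-concavity argument in the following proof is a standard device from total positivity [12].

**Lemma 4.3** *Let $1<p<\infty$ with $p\ne2$. Choose integers $U,V\ge4$ with $(U/V)^{2-p}\le1/32$. Then Assumption A holds with $\Lambda=1$ and $R=1/V$.*

**Proof** Put $\vartheta=t'-t\in(0,1]$. Suppose that

$$U+2\le m+1-j\le S.\tag{10}$$

Then $[t-j,t'-j]\subset[U,S]$, so $\Delta_j=-\vartheta/V$. Taking $\vartheta=1$ proves A(i).

For A(ii), take the norming numbers

$$g_j={\rm sign}(\Delta_j)\big(|\Delta_j|/\|\Delta\|_p\big)^{p-1}.$$

Let $g_*$ be the common value of $|g_j|$ for the indices in (10). Since $\|\Delta\|_p\le\vartheta(S+1)$, we have $g_*\ge(V(S+1))^{1-p}$.

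Write $G=I_+-I_-$, where

$$I_+(s):=\sum_{g_j>0}g_j\,a(s-j),\qquad I_-(s):=\sum_{g_j<0}|g_j|\,a(s-j).$$

The indices in (10) give

$$I_-(m+1)\ge g_*\sum_{i=2}^V\Big(1-\frac iV\Big)\ge\frac{g_*V}8 .$$

If $\Delta_j>0$, then $t-U<j<t'$ and $\Delta_j\le\vartheta/U$. There are at most $2U$ such indices, so

$$I_+(m+1)\le2Ug_*(V/U)^{p-1}=2g_*V(U/V)^{2-p}\le\frac{g_*V}{16}.$$

Hence $\nu:=I_+(m+1)/I_-(m+1)\le1/2$.

The function $s\mapsto a(s+\vartheta)-a(s)$ is nonnegative for $s\le U-\vartheta$, decreasing on $[U-\vartheta,U]$, and nonpositive for $s\ge U$. Thus $g_j>0>g_{j'}$ implies $j>j'$. For such indices and $s<s'$, log-concavity of $a$ gives

$$a(s'-j)\,a(s-j')\ge a(s-j)\,a(s'-j').$$

Multiplying by $g_j|g_{j'}|$ and summing, we obtain $I_+(s')I_-(s)\ge I_+(s)I_-(s')$. It follows that

$$\begin{gathered}G(m)\le-(1-\nu)I_-(m),\qquad G(m+1)=-(1-\nu)I_-(m+1),\\ G(m')\ge-(1-\nu)I_-(m')\qquad(m'\ge m+2).\end{gathered}$$

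If $g_j<0$, then $t'-j>U$, and so $m-j\ge U$. Every term of $I_-$ is therefore nonincreasing on $[m,\infty)$. The term with $m+1-j=U+2$ decreases by $g_*/V$ on each of $[m,m+1]$ and $[m+1,m+2]$. This proves (8) with $c=(V(S+1))^{1-p}/(2V)$. $\square$

Combining Theorem 4.2 and Lemma 4.3 gives the following result.

**Theorem 4.4** *For every $1<p<\infty$ with $p\ne2$, there is $\rho>0$, depending only on $p$, such that the conclusion of Theorem 4.2 holds.*

## 5 Special Case: Polyhedral Trust Regions

For the two polyhedral $\ell_p$ norms, a symmetric profile gives the best possible range of radii.

**Theorem 5.1** *Let $p=\infty$ or $p=1$, and let $0<\rho<1$. For every sufficiently large $n$ there are a linear program and a feasible point $x^1$ with the following properties. The data are rational, the feasible set lies in the unit cube, and there are at most $n$ variables and $n$ constraints. Every run from $x^1$ in the $\ell_p$ norm with radii $r_k\le\rho D$ satisfies ${\rm dist}(x^k,X_{\rm opt})>\rho D$ for all $k\le2^{n^{1/5}}$.*

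**Proof** Take $U=V=K$ with $K\ge4$. By Theorem 4.2, it suffices to verify Assumption A with $R/(2^{1/p}\bar a)\to1$ as $K\to\infty$.

Let $p=\infty$, so that $2^{1/p}\bar a=1$. Take $\Lambda=K-3$. Given $t<t'\le t+\Lambda$, put $j=\lfloor t\rfloor-K$. Then

$$K\le t-j<t'-j<2K-2.$$

Hence $\Delta_j=-(t'-t)/K$. The profile has Lipschitz constant $1/K$, so $|\Delta_j|=\|\Delta\|_\infty$. This proves A(i) with $R=1-3/K$.

The choice $g_j=-1$, with all other numbers zero, is norming and gives $G(s)=-a(s-j)$. Since $K\le m-j$ and $m+1-j\le2K-2$, (8) holds with $c=1/K$.

Now let $p=1$, so that $2^{1/p}\bar a=2K$. Take $\Lambda=2K-4$. We have $\sum_ja(s-j)=K$ for every real $s$. Therefore $\sum_j\Delta_j=0$ and

$$\|\Delta\|_1=2K-2\sum_j\min\{a(t-j),\,a(t'-j)\}.$$

When $t'=t+\Lambda$, a term of this sum is nonzero only if $0<t-j<4$, and each such term is at most $2/K$. Thus A(i) holds with $R=2K-16/K$.

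Put $g_j=-2$ if $\Delta_j<0$, and $g_j=0$ otherwise. These numbers are norming because $\sum_j\Delta_j=0$. If $\Delta_j<0$, then $m-j\ge K$. Every term of $G$ is therefore nondecreasing on $[m,\infty)$.

Consider the index $j=m+2-2K$. It satisfies $2K-2<t'-j\le2K-1$ and $t-j>2$. If $t-j\ge K$, then $\Delta_j<0$ because $a$ is strictly decreasing on $[K,2K]$. If $t-j<K$, then $a(t-j)>2/K>a(t'-j)$, and again $\Delta_j<0$. The corresponding term of $G$ takes the values $-4/K$, $-2/K$ and $0$ at $m$, $m+1$ and $m+2$. Hence (8) holds with $c=2/K$. $\square$

The restriction $\rho<1$ cannot be removed, since a radius of $D$ solves the problem in one step. Together with Lemma 2.1(iii), the theorem places the worst-case number of steps with constant radius $\rho D$ between $2^{n^{1/5}}$ and $(1+2/\rho)^n$, for large $n$.

For $p=\infty$, the Euclidean diameter of $X$ is at most $\sqrt n\,D$. By Lemma 2.1(ii), the Euclidean ball of radius $\rho D$ solves the same problem in at most $\lceil n/\rho^2\rceil$ steps. This ball is contained in the box of the same radius.

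Theorem 5.1 applies to the accepted steps of Algorithm SLP of [7] whenever their radii are at most $\rho D$, however many trial subproblems are solved between them. The Armijo test of [7] accepts a radius $r$ only if $f$ decreases by at least $\delta r^2/2$. Our objective takes values in $[0,1]$. After multiplying it by a positive number not exceeding $\delta\rho^2D^2/2$, the bound on the radii holds automatically.

A small objective slows that test in every norm, including the Euclidean one. What Theorem 5.1 adds is that no replacement for the test can help on these problems unless it accepts radii above $\rho D$. It covers every rule with a move limit of at most $\rho D$. It does not cover rules that allow the radius to grow to the full diameter.

We have not tried to optimize the exponent $1/5$, and we do not know whether $2^{\Omega(n)}$ steps can be necessary. For $1<p<\infty$ with $p\neq2$, the largest ratio $\rho$ for which Theorem 4.4 holds also remains to be determined.
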